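# Regularized Robust Optimization without Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piat, Fadili, Jurie and Da Veiga minimize a worst-case empirical risk by projected SGD, replacing each inner maximum with a softmax over random perturbations. Their convergence theorem requires a loss with Lipschitz gradient and a number of samples exponential in the inverse temperature. We remove both requirements without changing the algorithm. The loss may be nonsmooth and not weakly convex, as for ReLU networks trained by backpropagation. The temperature may vanish, and the sample size diverge, at unrelated and arbitrary rates. Almost surely, the robust risk converges and every cluster point is critical for an explicit conservative field, which is the Clarke subdifferential in the original setting. An example shows that Clarke criticality can fail for nonsmooth losses. The key step is a Danskin-type theorem, valid in every o-minimal structure: subgradients at exact maximizers can violate the chain rule, but their averages over near-maximizers satisfy it in the limit.

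**Keywords** Robust optimization, entropic smoothing, conservative fields, o-minimal structures, ReLU networks, SGD.

## 1 Introduction

Robust training usually finds a bad perturbation of the data and then differentiates the loss there. For differentiable losses this is justified by Danskin's theorem. For networks with ReLU or max-pooling units the justification fails, and even an exact inner maximizer can produce an ascent direction at every iteration. We show that sampling the perturbations, a device introduced to avoid the inner maximization, also repairs this defect.

### 1.1 Problem statement

Given compact convex sets $\Xi\subset\mathbb R^p$ and $\mathcal C\subset\mathbb R^m$, consider

$$\min_{\theta\in\Xi}\ G(\theta)=\frac1M\sum_{i=1}^M g_i(\theta),\qquad g_i(\theta)=\max_{u\in\mathcal C}\ell_i(\theta,u).\tag{1}$$

The pointwise robust problem of [1] corresponds to $\ell_i(\theta,u)=\mathcal L(\theta,z_i+u)$. The dual of a Wasserstein distributionally robust problem on a compact convex sample space also has this form, once its multiplier is bounded and appended to $\theta$.

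At iteration $k$, Algorithm 3 of [1] draws $N_k$ uniform points of $\mathcal C$ and averages their gradients with softmax weights at temperature $\tau_k$. The main convergence result, [1, Theorem 5.5], states that almost surely $G(\theta_k)$ converges and the cluster points are critical. It assumes definable data, square-summable steps, a Lipschitz gradient $\nabla_\theta\ell_i$, and

$$\tau_k\to0,\qquad e^{\Delta/\tau_k}/\sqrt{N_k}\to0,\tag{2}$$

where $\Delta$ is the oscillation of the loss. We ask what remains true without differentiability and without the coupling in (2).

### 1.2 Contributions

1. Limits of averages of $\theta$-subgradients over near-maximizers generate a conservative field for $g_i$ (Theorem 3.1). This is a calculus rule for constrained maxima, of the kind asked for in [1, Remark 5.1].
2. The algorithm converges for nonsmooth definable losses whenever $\tau_k\to0$ and $N_k\to\infty$ (Theorem 4.2). The choice $\tau_k=0$ and steps $o(1/\log k)$ are allowed, and a constant sample size suffices for any prescribed accuracy. Theorem 5.5 of [1] is a special case.
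3. For jointly Lipschitz losses, our field is contained in the parametric optimality field used by the ridge method [5], sometimes strictly (Proposition 3.2). It cannot in general be replaced by the Clarke subdifferential (Proposition 4.4).

### 1.3 Relation to prior work

Smoothed or sampled inner maxima are also analyzed in [2, 3, 4], for losses differentiable in $\theta$. Le [2] proves graphical convergence of the smoothed gradients, with a sample size chosen after the temperature, and obtains rates under weak convexity. He also observes that uniform approximation of the subdifferential at the same point cannot hold in general when the maximum is nonsmooth. Since [1, Theorem 4.8] is an estimate of that kind, we do not use it.

For nonsmooth definable losses, the closest result is due to Pauwels [5]; see also the adjoint formula of [6]. His ridge method needs an exact global maximizer, together with a joint subgradient whose $u$-component vanishes. The algorithm studied here needs neither.

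Schechtman [7] shows that gradient limits of a definable, uniformly Lipschitz family form a conservative field, and our limiting argument is in that spirit. His theorem does not apply directly. Our mean directions are integrals over $\mathcal C^N$ with $N$ unbounded, and o-minimal structures need not be closed under integration. Conservativity does pass to a fixed expectation [9], but this does not control the limit $\tau\to0$, $N\to\infty$.

We borrow conservative fields from [8], the projection formula from [10], and the reduction to definable curves from [5, 11]. The dynamical argument follows [12, 13], and stability under a small bias is in the spirit of [14]. Successive monotone rearrangement is a known device (see, e.g., [15]). To our knowledge, its use to control near-maximizer averages by definable quantities is new.

### 1.4 Organization of the paper

Section 2 gives the tools and assumptions. Section 3 identifies the limit of the smoothed directions, and Section 4 treats the algorithm. Proofs are in Appendix A.

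## 2 Preliminaries and assumptions

### 2.1 Preliminaries

We write $|E|$ for Lebesgue measure, $\mu$ for the uniform probability on $\mathcal C$, and $\partial^C$ for the Clarke subdifferential [16]. The projector onto $\Xi$ is $\mathrm P_\Xi$, and its normal cone is $\mathcal N_\Xi$.

**Tameness.** "Definable" refers to one fixed, arbitrary o-minimal structure on the real field. We use the following standard facts [17, 18].

- First-order formulas preserve definability, and definable families of nonempty sets have definable selections.
- A definable set splits into finitely many cells, which are connected definable $C^1$ manifolds. The cells can be chosen compatible with finitely many given definable sets, and so that given definable functions are $C^1$ on each. In particular, a definable set is Lebesgue null if and only if its interior is empty.
- For a definable family of functions on an interval, there is an integer $n$ such that each member is $C^1$ and monotone on each of at most $n$ open intervals covering all but finitely many points. Hence one-sided limits exist, and definable Lipschitz functions have directional derivatives $f'(\theta;e)$.
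- The lengths of a definable family of subsets of $(0,1)$ form a definable function.

**Conservative fields.** A set-valued map $J$ *obeys the chain rule* for a Lipschitz function $f$ if, along every absolutely continuous curve $x$ and for almost every $s$,

$$(f\circ x)'(s)=\langle v,\dot x(s)\rangle\quad\text{for all }v\in J(x(s)).$$

It is a *conservative field* if it also has closed graph and nonempty, locally bounded values. For definable Lipschitz $f$, the map $\partial^Cf$ is a definable conservative field [8, 13].

### 2.2 Main assumptions

Let $\Omega$ be an open ball containing $\Xi$. We assume the following for each $i$.

**(A.1)** The sets $\Xi$ and $\mathcal C$ are nonempty, compact, convex and definable, and $\mathcal C$ has nonempty interior.

**(A.2)** The loss $\ell_i:\Omega\times\mathcal C\to\mathbb R$ is definable, and
$$|\ell_i(\theta,u)-\ell_i(\theta',u')|\le l\|\theta-\theta'\|+\phi(\|u-u'\|_\infty),$$
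where $l>0$ and $\phi\geq0$ is nondecreasing with $\phi(0^+)=0$.

**(A.3)** The oracle $\mathsf d_i:\Omega\times\mathcal C\to\mathbb R^p$ is Borel, with $\|\mathsf d_i\|\le l$. It is a selection of a definable set-valued map $J_i$ such that $J_i(\cdot,u)$ obeys the chain rule for $\ell_i(\cdot,u)$, for every $u$.

**(A.4)** At least one of the following holds.

- (a) $\phi(r)\log(1/r)\to0$ as $r\to0^+$.
- (b) There is a nondecreasing $\psi\geq0$ with $\psi(0^+)=0$ such that, for all $\theta,\theta',u$,
$$\ell_i(\theta',u)\ge\ell_i(\theta,u)+\langle\mathsf d_i(\theta,u),\theta'-\theta\rangle-\psi(\|\theta'-\theta\|)\|\theta'-\theta\|.$$

**Remark 2.1 (Discussion of the assumptions).**

- Any Borel selection of $\partial^C_\theta\ell_i$ satisfies (A.3). So does backpropagation through definable locally Lipschitz layers equipped with definable conservative derivatives [8], after enlarging $l$.
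- Condition (a) holds if the loss is uniformly Hölder in $u$. It therefore covers ReLU and max-pooling networks with the usual losses. It is automatic for continuous semialgebraic or globally subanalytic losses on $\overline\Omega\times\mathcal C$, by the Łojasiewicz inequality.
- Condition (b) covers the setting of [1, Theorem 5.5], as well as uniformly weakly convex losses with subgradient oracles.

## 3 Entropic regularization of a nonsmooth loss

In this section we drop the index $i$.

### 3.1 The limit field

Let $h(\theta,u)=g(\theta)-\ell(\theta,u)\ge0$ be the gap. For $t>0$, define the set of near-maximizers and the mean of the oracle on it:

$$E(\theta,t)=\{u\in\mathcal C:h(\theta,u)<t\},\qquad A(\theta,t)=\frac1{|E(\theta,t)|}\int_{E(\theta,t)}\mathsf d(\theta,u)\,du.$$

The quantity $\nu(t)=\inf_{\theta\in\Omega}\mu(E(\theta,t))$ is positive, by (7) below. Set

$$D(\theta)=\operatorname{conv}\Big\{\lim_n A(\theta_n,t_n):\ \theta_n\to\theta,\ t_n\to0^+\Big\}.$$

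This map has nonempty compact convex values. Its graph is closed, by a diagonal argument and Carathéodory's theorem.

**Theorem 3.1.** *Assume (A.1)–(A.4). There is a finite partition of $\Omega$ into definable $C^1$ manifolds $S$ such that $g|_S$ is $C^1$ and*

$$D(\theta)\subset\nabla_Sg(\theta)+(T_\theta S)^\perp\qquad(\theta\in S),\tag{3}$$

*where $\nabla_Sg$ is the gradient of $g|_S$. The map $D$ is a conservative field for $g$ and contains $\partial^Cg$. Under (A.4)(b), $D=\partial^Cg$.*

The proof is in Appendix A.1. The difficulty is that near-maximizers move with $\theta$. We rearrange $h(\theta,\cdot)$ one coordinate at a time, which pushes them into a fixed corner of a cube while preserving both volume and definability.

For jointly Lipschitz losses, $D$ can be compared with the field of [5], written here with a normal cone for the constraint on $u$.

**Proposition 3.2.** *Assume (A.1). Let $\ell$ be Lipschitz on $\Omega\times U$, with $U\supset\mathcal C$ open. Let $(\mathsf d,\mathsf w)$ be a Borel selection of a bounded, convex-valued conservative field $\mathcal J$ for $\ell$ in the joint variable. Then*

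$$D(\theta)\subset\operatorname{conv}\big\{v:\ (v,w)\in\mathcal J(\theta,u)\text{ for some }u\in\operatorname*{Argmax}_{\mathcal C}\ell(\theta,\cdot),\ w\in\mathcal N_{\mathcal C}(u)\big\}.\tag{4}$$

*Even for $\mathcal J=\partial^C\ell$, the right-hand side can contain $0$ when $D(\theta)$ does not.*

The proof is in Appendix A.2. Whenever the right-hand side of (4) is conservative, as in [5], this gives a second route to the chain rule for $D$. Theorem 3.1 needs neither Lipschitz continuity in $u$ nor a joint field.

### 3.2 Consistency of the subgradient estimate

For independent $u_1,\dots,u_N\sim\mu$, let

$$\hat d_{\tau,N}(\theta)=\sum_{j=1}^N\alpha_j\,\mathsf d(\theta,u_j),\qquad\alpha_j=\frac{e^{\ell(\theta,u_j)/\tau}}{\sum_{j'}e^{\ell(\theta,u_{j'})/\tau}},\qquad\bar d_{\tau,N}(\theta)=\mathbb E\,\hat d_{\tau,N}(\theta).\tag{5}$$

For $\tau=0$, the weights are uniform on the indices of largest loss.

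**Theorem 3.3.** *Assume (A.1)–(A.3). For all $\theta\in\Omega$, $t>0$, $\tau\ge0$ and $N\ge1$, with $\nu=\nu(t/2)$,*

$$\operatorname{dist}\Big(\bar d_{\tau,N}(\theta),\ \overline{\operatorname{conv}}\{A(\theta,t'):0<t'\le t\}\Big)\le2l\Big(\frac2\nu e^{-t/(2\tau)}+e^{-N\nu/8}\Big),$$

*where the first exponential is $0$ if $\tau=0$. Consequently, if $\theta_n\to\theta\in\Omega$, $\tau_n\to0$ and $N_n\to\infty$, then $\operatorname{dist}(\bar d_{\tau_n,N_n}(\theta_n),D(\theta))\to0$.*

The proof is in Appendix A.3. It never compares the estimate with the Gibbs integral, which is why $\tau$ and $N$ decouple.

## 4 Robust optimization algorithm via SGD

With $D_i$ the field attached to $\ell_i$, put

$$D_G=\frac1M\sum_{i=1}^MD_i,\qquad\operatorname{crit}=\{\theta\in\Xi:\ 0\in D_G(\theta)+\mathcal N_\Xi(\theta)\}.$$

We use positive step sizes satisfying

$$\sum_k\gamma_k=\infty,\qquad\sum_ke^{-c/\gamma_k}<\infty\quad\text{for every }c>0.\tag{6}$$

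The second condition holds if $\sum_k\gamma_k^2<\infty$, and also if $\gamma_k=o(1/\log k)$.

### 4.1 Without smoothing

The following variant of an example in [5] shows that exact maximization is not enough.

**Example 4.1.** Take $M=1$, $\Xi=[-1,1]$, $\mathcal C=[-3,3]$ and

$$\ell(\theta,u)=\theta-2|\theta-u|=2u-\theta-4\operatorname{relu}(u-\theta).$$

Then $G(\theta)=\theta$. With $\operatorname{relu}'(0)=0$, backpropagation returns $-1$ for $u\le\theta$ and $3$ for $u>\theta$. These are Clarke subgradients of $\ell(\cdot,u)$. Projected descent at the exact maximizer $u=\theta$ reads $\theta_{k+1}=\min(\theta_k+\gamma_k,1)$, so it converges to the *maximizer* of $G$.

In contrast, $A(\theta,t)=1$ for $\theta$ near $\Xi$ and small $t$. Hence $\operatorname{crit}=\{-1\}$, the minimizer.

### 4.2 With smoothing

The method is Algorithm 3 of [1], with the oracle in place of the gradient. Its parameters $\gamma_k,\tau_k,N_k,b_k$ are deterministic.

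> **Algorithm 1: Projected SGD with sampled smoothing.** Choose $\theta_0\in\Xi$. For $k=0,1,\dots$:
>
> 1. Draw a uniform mini-batch $B_k\subset\{1,\dots,M\}$ of size $b_k\ge1$ and $N_k$ points from $\mu$, independently of each other and of the past.
> 2. Using these points in (5), form $d_k=b_k^{-1}\sum_{i\in B_k}\hat d^{\,i}_{\tau_k,N_k}(\theta_k)$.
> 3. Set $\theta_{k+1}=\mathrm P_\Xi(\theta_k-\gamma_kd_k)$.

Our main result is the following.

**Theorem 4.2.** *Assume (A.1)–(A.4) and (6).*

*(i) The set $\operatorname{crit}$ contains the Clarke critical points of (1), and $G(\operatorname{crit})$ is finite. Outside a definable set of dimension less than $p$, the points of $\operatorname{crit}$ satisfy $\nabla G=0$.*

*(ii) If $\tau_k\to0$ and $N_k\to\infty$, then almost surely $G(\theta_k)$ converges and every cluster point of $(\theta_k)$ lies in $\operatorname{crit}$.*

*(iii) For every $\epsilon>0$ there are $\bar\tau>0$ and $\bar N$, depending only on $\epsilon$, the problem and the oracles, with the following property. If $\tau_k\le\bar\tau$ and $N_k\ge\bar N$ for all large $k$, then almost surely*

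$$\limsup_k\operatorname{dist}(\theta_k,\operatorname{crit})\le\epsilon,\qquad\limsup_kG(\theta_k)-\liminf_kG(\theta_k)\le\epsilon.$$

The proof is in Appendix A.4.

**Remark 4.3.** Under the hypotheses of [1, Theorem 5.5], condition (A.4)(b) holds. Thus $D_i=\partial^Cg_i$, and $\operatorname{crit}$ is the critical set used there. Since (2) forces $N_k\to\infty$, part (ii) contains that theorem.

For nonsmooth losses, the conclusion cannot be strengthened to Clarke criticality, even under (2).

**Proposition 4.4.** *Take $M=1$, $\Xi=\mathcal C=[-1,1]$ and*

$$\ell(\theta,u)=\theta-3\max\{-|u|,\min\{\theta,|u|\}\}-4|u|,$$

*with the Clarke selection $\mathsf d=1$ for $|u|\le|\theta|$ and $\mathsf d=-2$ otherwise. Then $G(\theta)=\theta$. Let $\gamma_k=1/(10(k+1))$ and $N_k=\lceil(k+1)^{1/4}\rceil$. For every $\theta_0\in[0,1]$ and every sequence $\tau_k\to0$, we have $\theta_k\to0$ with probability at least $1/2$.*

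The proof is in Appendix A.5. The choice $\tau_k=1/\log\log(k+16)$ satisfies (2).

## 5 Conclusion

SGD with a sampled softmax converges for nonsmooth definable losses, with no maximization oracle and no relation between temperature and sample size. The result is asymptotic. It gives no rate, does not assert convergence of the whole sequence, and does not remove the cost of sampling in high dimension, since $\nu(t)$ can be exponentially small in $m$. We do not know whether (A.4) can be dropped in an arbitrary o-minimal structure.

## References

[1] W. Piat, J. Fadili, F. Jurie, S. Da Veiga. Distributionally robust optimization via regularized robust optimization.

[2] T. Le. Entropic smoothing and gradient approximation for Wasserstein distributionally robust optimization. arXiv:2506.04948.

[3] W. Liu, M. Khan, G. Mancino-Ball, Y. Xu. A stochastic smoothing framework for nonconvex-nonconcave minEmax problems with applications to Wasserstein distributionally robust optimization. arXiv:2502.17602.

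[4] Z. Luo, W. Liu, X. Liu, X. Chen. A sequential smoothing majorant stochastic approximation method for nonconvex–nonconcave minimax problems. arXiv:2609.11171.

[5] E. Pauwels. Conservative parametric optimality and the ridge method for tame min-max problems. arXiv:2104.00283.

[6] J. Bolte, E. Pauwels, C. Traoré. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503.

[7] S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272.

[8] J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188, 2021.

[9] J. Bolte, T. Le, E. Pauwels. Subgradient sampling for nonsmooth nonconvex minimization. arXiv:2202.13744.

[10] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

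[11] D. Davis, D. Drusvyatskiy. Conservative and semismooth derivatives are equivalent for semialgebraic maps. *Set-Valued Var. Anal.* 30, 2022.

[12] M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.

[13] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.

[14] J. Bolte, T. Le, E. Moulines, E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.

[15] V. Chernozhukov, I. Fernández-Val, A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96, 2009.

[16] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[17] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[18] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

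## A Proofs

### A.1 Proof of Theorem 3.1

We begin with two lemmas. The second is essentially contained in [5, 11].

**Lemma A.1.** *Let $(f_t)_{0<t<1}$ be a definable family of real functions on a bounded interval. There is $n$ such that, for all $t$ and $a<b$,*

$$\int_{\{a\le f_t\le b\}}|f_t'|\le n(b-a),\qquad\text{and, if }a>0,\quad\int_{\{a\le f_t\le b\}}\frac{|f_t'|}{f_t}\le n\log\frac ba.$$

*If $f_t\to f$ pointwise as $t\to0$, then $f_t'\to f'$ in measure.*

*Proof.* The two bounds follow by integrating on each interval of monotonicity. Applying the first to the definable family $f_t-f$, with its own constant $n'$, gives

$$|\{|f_t'-f'|>\delta\}|\le|\{|f_t-f|>\epsilon\}|+2n'\epsilon/\delta.$$

Let $t\to0$ and then $\epsilon\to0$. □

**Lemma A.2.** *Let $H:\Omega\rightrightarrows\mathbb R^p$ be definable. Suppose that $(g\circ x)'=\langle v,\dot x\rangle$ almost everywhere, for every definable $C^1$ curve $x$ on a bounded open interval and every definable selection $v$ of $H\circ x$. Then (3) holds for some finite partition, with $H$ in place of $D$.*

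*Proof.* We partition any definable $X\subset\Omega$ by induction on its dimension. Dimension $0$ is trivial. Split $X$ into cells on which $g$ is $C^1$. In a cell $S$ of top dimension, the set where (3) fails is definable.

Suppose this set has nonempty interior in $S$. Definable choice and cell decomposition give, on a relatively open subset of $S$, a continuous definable selection $v$ of $H$ with $v-\nabla_Sg$ not normal to $S$. A short coordinate curve in $S$ then contradicts the hypothesis.

The failure set therefore has smaller dimension. Refine the cells compatibly with these sets. The cells of top dimension now satisfy (3), and the induction hypothesis applies to the others. □

It now suffices to find a map $H$ as in Lemma A.2 such that $H(\theta)$ contains every limit of $A(\theta_n,t_n)$ with $\theta_n\to\theta$ and $t_n\to0$. Indeed, (3) passes to convex hulls.

**The case (A.4)(b).** Averaging the assumed inequality over $E(\theta_n,t_n)$ gives

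$$g(\theta')\ge g(\theta_n)-t_n+\langle A(\theta_n,t_n),\theta'-\theta_n\rangle-\psi(\|\theta'-\theta_n\|)\|\theta'-\theta_n\|.$$

Every limit of $A(\theta_n,t_n)$ is thus a Fréchet subgradient of $g$ at $\theta$. Hence $D\subset\partial^Cg$, and we take $H=\partial^Cg$.

**The case (A.4)(a).** After translating and rescaling $u$, which preserves the assumptions, suppose $\mathcal C\subset(0,1)^m$. Throughout, $0<t<1$, and directional derivatives are taken in $\theta$.

*Step 1: volume of the near-maximizers.* Let $r(t)$ be the supremum of those $r\in[0,1]$ for which $|\ell(\theta,u)-\ell(\theta,u')|\le t/2$ whenever $\theta\in\Omega$ and $\|u-u'\|_\infty\le r$. This function is definable and positive.

If $u^\star$ maximizes $\ell(\theta,\cdot)$ and $r<r(t)$, convexity gives $u^\star+r(\mathcal C-u^\star)\subset E(\theta,t)$. Thus, under (A.1)–(A.2) alone,

$$|E(\theta,t)|\ge\beta(t):=|\mathcal C|\,r(t)^m>0.\tag{7}$$

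Under (a), $\phi(e^{-\epsilon/t})=o(t)$ for every $\epsilon>0$. So $r(t)\ge e^{-\epsilon/t}$ for small $t$, and

$$t\log(1/\beta(t))\to0\quad\text{as }t\to0.\tag{8}$$

*Step 2: rearrangement.* Let $\tilde h=\min(h,1)$ for $u\in\mathcal C$, and $\tilde h=1$ on the rest of the cube. For a definable $f:\Omega\times(0,1)^m\to[0,1]$, set

$$R_jf(\theta,q)=\inf\big\{a\in\mathbb R:\ |\{y\in(0,1):f(\theta,q_1,\dots,q_{j-1},y,q_{j+1},\dots,q_m)\le a\}|\ge q_j\big\}.$$

Only one-dimensional lengths occur, so $R_jf$ is definable. On each line in direction $j$, it is the quantile function of $f$. It is therefore nondecreasing in $q_j$ and, by Fubini's theorem, has the same distribution as $f(\theta,\cdot)$ on the cube.

Taking quantiles preserves order and commutes with adding constants. Hence $R_j$ preserves monotonicity in the other coordinates, as well as the Lipschitz constant in $\theta$.

It follows that $h_*=R_m\cdots R_1\tilde h$ is definable, nondecreasing in every $q_j$ and $2l$-Lipschitz in $\theta$, and that $h_*(\theta,\cdot)$ has the same distribution as $\tilde h(\theta,\cdot)$. In particular, $E_*=\{q:h_*(\theta,q)<t\}$ has volume $|E(\theta,t)|$.

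For $F\in C^1(\mathbb R)$, we have $\int F(\tilde h(\theta,u))\,du=\int F(h_*(\theta,q))\,dq$ for all $\theta$. Differentiate in a direction $e$ by dominated convergence, and then let $F'$ increase boundedly to the indicator of $(-\infty,t)$. This gives

$$\int_{E(\theta,t)}h'(\theta,u;e)\,du=\int_{E_*}h_*'(\theta,q;e)\,dq.$$

Call $e$ *admissible at $\theta$* if, for almost every $u\in\mathcal C$, we have $\langle v,e\rangle=\ell'(\theta,u;e)$ for all $v\in J(\theta,u)$. This condition is definable, because it says that a definable set has empty interior. For admissible $e$, the last identity becomes

$$g'(\theta;e)-\langle A(\theta,t),e\rangle=\frac1{|E_*|}\int_{E_*}h_*'(\theta,q;e)\,dq.\tag{9}$$

*Step 3: a definable bound on the average.* For real $K>2m$, let $Q_K(\theta,t)$ be the set of $q\in E_*$ satisfying both of the following.

- (Q1) $q_j\ge\beta(t)/K$ for all $j$.
- (Q2) For some $\rho>0$ and all $\lambda$ with $|\lambda-1|\le\rho$, we have $\lambda q\in(0,1)^m$ and $|h_*(\theta,\lambda q)-h_*(\theta,q)|\le Kt|\lambda-1|$.

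By (7), condition (Q1) fails on a set of volume at most $m|E_*|/K$.

For (Q2), fix a unit vector $\omega$ with positive entries. The function $f(r)=h_*(\theta,r\omega)$ is nonnegative and nondecreasing. If $\{f<t\}$ is nonempty, it is an interval with endpoints $0$ and $R$, and $\int_0^Rf'\le t$. Condition (Q2) holds at $r\omega$ whenever $f'(r)$ exists and $rf'(r)<Kt$. By Markov's inequality, its failure set in $(0,R)$ has $r^{m-1}dr$-measure at most

$$\frac1{Kt}\int_0^Rr^mf'(r)\,dr\le\frac{R^m}K=\frac mK\int_0^Rr^{m-1}\,dr.$$

Integrating over $\omega$ and adding the bound for (Q1), we obtain $|E_*\setminus Q_K|\le2m|E_*|/K$. In particular, $Q_K$ is nonempty. Define

$$\Lambda_K(\theta,t,e)=\sup_{q\in Q_K(\theta,t)}|h_*'(\theta,q;e)|,$$

which is definable jointly in $(K,\theta,t,e)$. Since $|h_*'(\theta,q;e)|\le2l\|e\|$, identity (9) shows that $v=A(\theta,t)$ satisfies

$$|g'(\theta;e)-\langle v,e\rangle|\le\Lambda_K(\theta,t,e)+\frac{4lm}K\|e\|\quad\text{for all }K>2m\text{ and all }e\text{ admissible at }\theta.\tag{10}$$

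Let $\mathcal A_t$ be the set of all $(\theta,v)$ with $\|v\|\le l$ that satisfy (10). This is a definable family, whether or not $A$ is definable. Put

$$H(\theta)=\Big\{v:\ \liminf_{t\to0}\operatorname{dist}((\theta,v),\mathcal A_t)=0\Big\}.$$

Then $H$ is definable and contains the required limits of $A$. By definability, the lower limit is a limit.

*Step 4: the chain rule along definable curves.* Let $x$ and $v$ be as in Lemma A.2, on an interval $I$. Definable choice gives $(x_t(s),v_t(s))\in\mathcal A_t$, definable in $(t,s)$, whose distance to $(x(s),v(s))$ is within $t$ of the infimum. Thus $(x_t,v_t)\to(x,v)$ pointwise. By Lemma A.1,

$$\dot x_t\to\dot x\quad\text{and}\quad(g\circ x_t)'\to(g\circ x)'\quad\text{in measure}.\tag{11}$$

Dots denote derivatives in $s$, set to zero at the finitely many points where they do not exist.

For fixed $t$ and each $u$, apply (A.3) on the $C^1$ pieces of $x_t$. The set of pairs $(s,u)$ where the chain rule fails is definable, hence measurable. By Fubini's theorem, $\dot x_t(s)$ is admissible at $x_t(s)$ for almost every $s$.

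Fix $K>2m$. Choose definably $q_t(s)\in Q_K(x_t(s),t)$, together with a radius $\rho_t(s)>0$ for (Q2), so that

$$\Lambda_K(x_t,t,\dot x_t)\le|h_*'(x_t,q_t;\dot x_t)|+t.$$

Put $\eta_t(s)=h_*(x_t(s),q_t(s))\in[0,t)$. For fixed $t$ and all but finitely many $s$, the maps $x_t,q_t,\eta_t$ are differentiable at $s$ and $\rho_t$ is continuous there.

Fix such an $s$. For $s'>s$, let $\epsilon=\max_j|q_{t,j}(s)/q_{t,j}(s')-1|$. If $s'$ is close to $s$, then $\epsilon\le\rho_t(s')$. Moreover, coordinatewise,

$$(1-\epsilon)q_t(s')\le q_t(s)\le(1+\epsilon)q_t(s').$$

Monotonicity of $h_*$ and (Q2) at $(x_t(s'),q_t(s'))$ give $|h_*(x_t(s'),q_t(s))-\eta_t(s')|\le Kt\epsilon$. Hence

$$|h_*(x_t(s'),q_t(s))-h_*(x_t(s),q_t(s))|\le|\eta_t(s')-\eta_t(s)|+Kt\epsilon.$$

Divide by $s'-s$ and let $s'\downarrow s$. As $h_*$ is Lipschitz in $\theta$,

$$|h_*'(x_t,q_t;\dot x_t)|\le|\dot\eta_t|+Kt\sum_{j=1}^m\frac{|\dot q_{t,j}|}{q_{t,j}}.$$

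Lemma A.1, (Q1) and (8) now yield, with $n$ independent of $t$,

$$\int_I\Lambda_K(x_t,t,\dot x_t)\,ds\le|I|t+nt+nmKt\log\frac K{\beta(t)}\longrightarrow0.\tag{12}$$

Apply (10) at $(x_t(s),v_t(s))$ with $e=\dot x_t(s)$. Take a sequence $t\to0$ along which the convergences in (11), and that of the integrand in (12), hold almost everywhere. In the limit,

$$|(g\circ x)'-\langle v,\dot x\rangle|\le\frac{4lm}K\|\dot x\|\quad\text{almost everywhere}.$$

Letting $K\to\infty$ through the integers verifies the hypothesis of Lemma A.2. This proves (3).

**The remaining assertions.** Let $x$ be absolutely continuous. Discard the times at which $x$ or $g\circ x$ is not differentiable, and the countably many times isolated in one of the sets $x^{-1}(S)$. At any other time, with $x(s)\in S$, we have $\dot x(s)\in T_{x(s)}S$ and $(g\circ x)'(s)=\langle\nabla_Sg(x(s)),\dot x(s)\rangle$. By (3), $D$ obeys the chain rule, so it is conservative.

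On the open pieces of the partition, whose union has full measure, $D=\{\nabla g\}$. The Clarke subdifferential is the convex hull of limits of gradients taken from any set of full measure [16, Theorem 2.5.1]. Since $D$ has closed graph and convex values, $\partial^Cg\subset D$. Under (b), the reverse inclusion was shown above. □

### A.2 Proof of Proposition 3.2

Let $\theta_n\to\theta$, $t_n\to0$ and $A(\theta_n,t_n)\to a$. Write $E_n=E(\theta_n,t_n)$, and let $\pi_n$ be the law of $(u,\mathsf d(\theta_n,u),\mathsf w(\theta_n,u))$ for $u$ uniform on $E_n$. Along a subsequence, $\pi_n$ converges weakly to some $\pi$.

Since $h$ is continuous and $\mathcal J$ has closed graph, $\pi$ is carried by triples $(u,v,w)$ with $h(\theta,u)=0$ and $(v,w)\in\mathcal J(\theta,u)$. By convexity, the conditional mean $(\bar v(u),\bar w(u))$ given $u$ also lies in $\mathcal J(\theta,u)$ almost surely.

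The chain rule along coordinate lines gives $\mathsf w(\theta_n,\cdot)=\nabla_u\ell(\theta_n,\cdot)$ almost everywhere. So the Lipschitz function $f_n=(t_n-h(\theta_n,\cdot))_+$ satisfies, on $\mathcal C$,

$$0\le f_n\le t_n\mathbf 1_{E_n},\qquad\nabla f_n=\mathsf w(\theta_n,\cdot)\mathbf 1_{E_n}\quad\text{a.e.}$$

Fix $c\in\mathcal C$ and a nonnegative $\chi\in C^1(\mathbb R^m)$. The field $X(u)=\chi(u)(c-u)$ has nonpositive outward component on $\partial\mathcal C$, so $\int_{\mathcal C}\operatorname{div}(f_nX)\le0$. Therefore

$$\int\chi(u)\langle w,c-u\rangle\,d\pi_n\le t_n\sup_{\mathcal C}|\operatorname{div}X|\to0.$$

Varying $\chi$, and $c$ in a countable dense set, shows that $\bar w(u)\in\mathcal N_{\mathcal C}(u)$ almost surely. Thus $a=\int\bar v\,d\pi$ is a barycenter of the compact set inside the braces of (4). This proves the inclusion.

For the last claim, take $\mathcal C=[0,1]$, $\ell=\frac34\theta-u|\theta|$ and $(\mathsf d,\mathsf w)=(\frac34-u\operatorname{sign}\theta,-|\theta|)$. At $\theta=0$ every $u$ is a maximizer, and the right-hand side of (4) is $[-\frac14,\frac74]$. Each $E(\theta,t)$ is a subinterval of $[0,1]$ starting at $0$, so the mean of $u$ on it is at most $\frac12$. Hence $D(0)\subset[\frac14,\frac54]$. □

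### A.3 Proof of Theorem 3.3

Fix $\theta$ and $t$, and let $\mathcal K$ be the closed convex hull in the statement. The weights depend only on the gaps $h(\theta,u_j)$. Let $W(a)$ be $N$ times the expected weight of a sample with gap $a$ when it competes with $N-1$ independent samples. This function is nonincreasing, including when $\tau=0$. By symmetry,

$$\bar d_{\tau,N}(\theta)=\int W(h)\,\mathsf d\,d\mu,\qquad\int W(h)\,d\mu=1.$$

Let $\kappa=\int_{\{h\ge t\}}W(h)\,d\mu$ be the expected total weight of the samples with gap at least $t$.

For $y\ge0$, consider $F_y=\{u:h<t,\ W(h)>y\}$. This set is empty, or equals $\{h<t'\}$ with $0<t'\le t$, or equals $\{h\le t'\}$ with $0\le t'<t$. If $\mu(F_y)>0$, the mean of $\mathsf d$ on it is therefore $A(\theta,t')$ or $\lim_{t''\downarrow t'}A(\theta,t'')$, and lies in $\mathcal K$. Consequently,

$$\int_{\{h<t\}}W(h)\,\mathsf d\,d\mu=\int_0^\infty\!\!\int_{F_y}\mathsf d\,d\mu\,dy\in(1-\kappa)\mathcal K,$$

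so $\operatorname{dist}(\bar d_{\tau,N}(\theta),\mathcal K)\le2l\kappa$.

By Chernoff's bound, with probability at least $1-e^{-N\nu/8}$ there are at least $N\nu/2$ samples with gap below $t/2$. On that event, the samples with gap at least $t$ have total weight zero if $\tau=0$, and otherwise at most

$$\frac{Ne^{-t/\tau}}{(N\nu/2)e^{-t/(2\tau)}}=\frac2\nu e^{-t/(2\tau)}.$$

This bounds $\kappa$ and proves the estimate.

Finally, let $\epsilon>0$. By the definition of $D$ and boundedness of $A$, there is $t>0$ such that $A(\theta',t')$ is within $\epsilon$ of $D(\theta)$ for all $\theta'$ near $\theta$ and all $t'\le t$. The closed $\epsilon$-neighborhood of $D(\theta)$ is convex. Applying the estimate at $\theta_n$ with this fixed $t$ gives $\limsup_n\operatorname{dist}(\bar d_{\tau_n,N_n}(\theta_n),D(\theta))\le\epsilon$. □

### A.4 Proof of Theorem 4.2

**Part (i).** Take a common refinement of the partitions of Theorem 3.1, compatible with $\Xi$. Property (3) passes to submanifolds and to sums, so it holds for $G$ and $D_G$.

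On a piece $S\subset\Xi$, the cone $\mathcal N_\Xi(\theta)$ is orthogonal to $T_\theta S$. Hence $\operatorname{crit}\cap S\subset\{\nabla_SG=0\}$. The latter set is a finite union of connected cells, on each of which $G$ is constant. Thus $G(\operatorname{crit})$ is finite, and $\nabla G=0$ at the points of $\operatorname{crit}$ in open pieces.

Moreover, $\partial^CG\subset\frac1M\sum_i\partial^Cg_i\subset D_G$. So $\operatorname{crit}$ contains the Clarke critical points and is nonempty.

Part (ii) follows from (iii) with $\epsilon=1,\frac12,\frac13,\dots$, so it remains to prove (iii).

**The noise.** Write

$$\theta_{k+1}=\theta_k-\gamma_k(v_k+\zeta_k+\xi_k),\qquad v_k=\frac1M\sum_i\bar d^{\,i}_{\tau_k,N_k}(\theta_k),\qquad\zeta_k=d_k-v_k.$$

Here $(\zeta_k)$ is a martingale difference sequence bounded by $2l$. The projection term satisfies $\xi_k\in\mathcal N_\Xi(\theta_{k+1})$ and $\|\xi_k\|\le l$.

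Let $s_k=\sum_{j<k}\gamma_j$, and let $x$ be the affine interpolation with $x(s_k)=\theta_k$. It is $l$-Lipschitz and stays in $\Xi$. Extend $v,\zeta,\xi$ as constants on each $[s_k,s_{k+1})$.

By (6), $\gamma_k\to0$. For a large integer $j$, let $\bar\gamma_j$ be the largest step in the block $\{k:s_k\in[j,j+1)\}$. The squared steps in this block sum to at most $2\bar\gamma_j$. By the maximal Azuma–Hoeffding inequality applied to each coordinate, the probability that some partial sum of $\gamma_k\zeta_k$ from the start of the block exceeds $\delta$ in norm is at most

$$2p\exp\big(-\delta^2/(16pl^2\bar\gamma_j)\big).$$

These bounds are summable by (6). The Borel–Cantelli lemma gives, almost surely,

$$\lim_{s\to\infty}\ \sup_{0\le a\le1}\Big\|\int_s^{s+a}\zeta\Big\|=0.\tag{13}$$

**Limit curves.** Suppose (iii) fails for some $\epsilon$. For each $n$, there is then a realization of a run that satisfies (13), has $\tau_k\le1/n$ and $N_k\ge n$ eventually, and violates the conclusion. Denote its interpolants by $x^n,v^n,\zeta^n,\xi^n$.

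Choose $T_n$ so large that every step ending after time $T_n$ has $\tau_k\le1/n$, $N_k\ge n$ and $\gamma_k\le1/n$. Require also that the supremum in (13) be at most $1/n$ for $s\ge T_n$.

Let $\sigma_n\ge T_n$ be arbitrary. Along a subsequence, $x^n(\sigma_n+\cdot)$ converges uniformly on $[0,1]$ to a Lipschitz curve $y$ in $\Xi$. We may assume that $v^n(\sigma_n+\cdot)$ and $\xi^n(\sigma_n+\cdot)$ converge weakly in $L^2$, to $\bar v$ and $\bar\xi$. Then $\dot y=-\bar v-\bar\xi$.

For every $s\in[0,1]$, Theorem 3.3 and closedness of the graph of $\mathcal N_\Xi$ give

$$\operatorname{dist}\big(v^n(\sigma_n+s),D_G(y(s))\big)\to0,\qquad\operatorname{dist}\big(\xi^n(\sigma_n+s),\mathcal N_\Xi(y(s))\big)\to0.$$

These sets are closed and convex. By Mazur's lemma, $\bar v\in D_G(y)$ and $\bar\xi\in\mathcal N_\Xi(y)$ almost everywhere.

For almost every $s$, the function $s'\mapsto\langle\bar\xi(s),y(s')\rangle$ is maximal at $s$, so $\langle\bar\xi,\dot y\rangle=0$. Theorem 3.1 then gives

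$$(G\circ y)'=\langle\bar v,\dot y\rangle=-\|\dot y\|^2\quad\text{a.e.}$$

If $G(y(s))\ge G(y(0))$ for some $s>0$, then $y$ is constant on $[0,s]$ and $\bar v+\bar\xi=0$ almost everywhere there. We conclude that

$$G(y(s))\ge G(y(0))\text{ for some }s\in(0,1]\quad\Longrightarrow\quad y(0)\in\operatorname{crit}.\tag{14}$$

**The values.** Let $G_n^-$ and $G_n^+$ be the lower and upper limits of $G\circ x^n$ at infinity. Since the steps vanish, these are also the lower and upper limits along the iterates.

Suppose $G_n^+-G_n^-\not\to0$. By (i), along a subsequence there are fixed numbers $c<c'$ with $G_n^-<c<c'<G_n^+$ and $c\notin G(\operatorname{crit})$. Choose $[\sigma_n,\sigma_n']\subset[T_n,\infty)$ on which $G\circ x^n$ starts at $c$, ends at $c'$, and stays at least $c$. This interval has length at least $(c'-c)/l^2$.

A limit curve then satisfies $G(y(0))=c$ and $G(y(s))\ge c$ for small $s>0$. By (14), $c\in G(\operatorname{crit})$, a contradiction. Hence $G_n^+-G_n^-\to0$.

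**The iterates.** For large $n$, the violated conclusion must therefore be the distance bound. Choose $\sigma_n\ge T_n$ with $\operatorname{dist}(x^n(\sigma_n),\operatorname{crit})>\epsilon$, so late that $G\circ x^n$ stays in $[G_n^--1/n,G_n^++1/n]$ afterwards. Along a limit curve, $G$ is constant and $\operatorname{dist}(y(0),\operatorname{crit})\ge\epsilon$. This contradicts (14). □

### A.5 Proof of Proposition 4.4

We have $\ell(\theta,u)\le\theta-|u|$ and $\ell(\theta,0)=\theta$. Thus $G(\theta)=\theta$ and $E(\theta,t)\subset(-t,t)$. It follows that $D(\theta)=\{1\}$ for $\theta\ne0$, so $\operatorname{crit}\subset\{-1,0\}$.

Let $\mathcal E_k$ be the event that some sample at iteration $k$ satisfies $|u_j|\le2\gamma_k$. These events are independent, and $\mathbb P(\mathcal E_k)\le2N_k\gamma_k\le0.4(k+1)^{-3/4}$. Hence

$$\sum_k\mathbb P(\mathcal E_k\cap\mathcal E_{k+1})\le0.16\sum_{k\ge0}(k+1)^{-3/2}<\tfrac12.$$

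With probability at least $1/2$, no two consecutive events occur. We work on this event.

Suppose $\theta_k\ge0>\theta_{k+1}$. Then $0<d_k\le1$, so $\theta_k<\gamma_k$ and $\theta_{k+1}\ge-\gamma_k$. Positivity of $d_k$ requires a sample with $|u_j|\le\theta_k$. Thus $\mathcal E_k$ occurs, and $\mathcal E_{k+1}$ does not.

Every sample at iteration $k+1$ therefore satisfies $|u_j|>2\gamma_{k+1}\ge\gamma_k\ge|\theta_{k+1}|$. Consequently $d_{k+1}=-2$ and $\theta_{k+2}\ge0$.

So every negative iterate $\theta_{k+1}$ is at least $-\gamma_k$ and is followed by a nonnegative one. This gives $\liminf_k\theta_k\ge0$. By Theorem 4.2(ii), almost surely on this event the only cluster point is $0$. □
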